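# The Optimal Communication Cost of $k$-Means for Edge-based Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a data source that sends one message to an edge server, which must output $(1+\epsilon)$-approximate $k$-means centers in $\mathbb R^d$. On well-scaled data, a source that can solve $k$-means itself needs only $O(kd\log(1/\epsilon))$ bits. We determine the cost for a source that cannot. For large $k$, small $\epsilon$, high dimension, and vanishing failure probability, it is
$$(1+o(1))\,\frac{\log_2 e}{2e}\cdot\frac{kd}{\epsilon}\;\approx\;0.265\,\frac{kd}{\epsilon}\quad\text{bits}.$$
Specifically, we show that: (i) joint dimensionality reduction (DR), cardinality reduction (CR), and quantization (QT) attains this cost in near-linear time; (ii) no polynomial-time source improves the leading constant unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, and under an exponential version of this assumption, any improvement takes essentially as long as solving $k$-means; and (iii) with two or more sources, the same per-source constant is optimal unconditionally.

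## 1 Introduction

In edge-based machine learning, a weak device summarizes its data and leaves the learning task to a nearby server. Lu et al. [1] studied this setting for $k$-means. They asked how DR, CR, and QT should be combined to minimize communication, given a bound on the approximation error and a low complexity at the data source.

The complexity constraint is what makes this question difficult. Without it, the source would compute the centers and send them, so information theory alone cannot force a message longer than a description of $k$ centers. Known efficient summaries are longer by a factor of about $1/\epsilon$ or more. One might hope to close this gap with a better summary, or at least to trade computation for communication gradually.

We show that neither is possible. The best that an efficient source can do, including the leading constant, is to apply classical transform coding to a coreset.

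### 1.1 Summary of Contributions

Let $\kappa:=\log_2e/(2e)$.

1) We give a joint DR, CR, and QT algorithm with near-linear complexity whose communication cost has leading term $\kappa kd/\epsilon$ bits.

2) Our main result is a matching lower bound for every polynomial-time source, unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$. The message may be arbitrary and the server may have unlimited power. The bound holds even if $\epsilon$ is a fixed small constant, or if $k$ is a fixed large constant.

3) We show that the communication-computation tradeoff is a single step. Under an exponential hardness assumption, saving any constant fraction of the bits takes time $2^{(k/\epsilon)^{1-o(1)}}$. In time $2^{\tilde O(k/\epsilon)}$, the cost falls to $O(kd\log(1/\epsilon))$.

4) For multiple sources, we show without any hardness assumption that $\kappa$ is the optimal per-source constant.

**Roadmap.** Sections 2–3 cover prior work and the model. Section 4 treats one source and Section 5 treats several. Section 6 concludes. All proofs are in Appendix A.

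## 2 Related Work

**DR and CR:** The $k$-means objective is preserved by $O(k/\epsilon^2)$ principal components [2], and even by $\lceil k/\epsilon\rceil$ [3]. The argument of [3] yields summaries of $O(kd/\epsilon)$ scalars in high dimension, and is the closest precursor of our upper bound. Johnson-Lindenstrauss (JL) projections preserve the costs of partitions in far fewer dimensions [4]. Coresets can have size independent of $n$ and $d$ [2], [5].

**Joint DR, CR, and QT:** Theorems 4.2–4.4 and 5.4 of [1] state communication costs independent of $d$. These statements do not hold for centers in the original space. For example, if all points equal $p\in\{\pm1\}^d$, the server must recover $p$. The proofs apply the JL lemma to lifted centers that depend on the projection. The underlying idea is valid for selecting a *partition*, and we use it that way.

**Bit complexity:** Zhu et al. [6] show that approximating the cost of *every* set of centers takes $\Omega(kd/\epsilon^2)$ bits in high dimension. Cohen-Addad et al. [7] construct coresets over $m$ sources interactively, with $\tilde O(mk+kd/\epsilon^4+kd\log(n\Delta))$ bits. Both concern a stronger task than finding one good solution.

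**Source coding:** Reverse water-filling is the optimal bit allocation for Gaussian sources [8], and Gaussian codebooks attain the Gaussian distortion on other sources too [9]. Our quantizer is built from these classical ideas.

**Hardness:** Approximate centers can be found in time $2^{\tilde O(k/\epsilon)}$ plus a polynomial [10]. Karthik and Minzer [11], building on [12], show that this is conditionally almost optimal. One part of our construction, in which a center encodes many Boolean variables, resembles their use of vertex and color coordinates. Another part is a reduction from coverage, in the spirit of [13]. Lower bounds for an efficient sender and an unbounded receiver come from kernelization [14], [15]. Our final step adapts Drucker's use of the minimax theorem and statistical zero knowledge [16]; see [17] for a version based on mutual information.

*Limitations & improvements:* Running-time bounds do not limit a source that leaves the optimization to the server. Kernel bounds concern the information needed to decide an instance, which for approximate $k$-means does not grow with $d$. To our knowledge, no earlier result forces a single efficient source to send more bits per dimension than the centers themselves require. We obtain such a bound and match it to the leading constant.

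## 3 Background and Formulation

### 3.1 Notations & Definitions

A dataset $P$ is a multiset of at most $n$ points in $\{-\Delta,\dots,\Delta\}^d$. For $X\subset\mathbb R^d$, let $\mathrm{cost}(P,X):=\sum_{p\in P}\min_{x\in X}\|p-x\|^2$. Let $\mathrm{OPT}$ be its minimum over $|X|\le k$.

We call $P$ *$\rho$-bounded* if $\sum_p\|p\|^2\le\rho\cdot\mathrm{OPT}$. This parameter measures the precision needed just to locate the clusters, and it enters our bounds only logarithmically. Every dataset with $\mathrm{OPT}>0$ is $2nd\Delta^2$-bounded.

For a matrix $A$, we write $\|A\|_2$ and $\|A\|_F$ for the spectral and Frobenius norms. With singular values $\sigma_1\ge\sigma_2\ge\cdots$, we set $\mathrm{tail}(A):=\sum_{i>k}\sigma_i^2$. Logarithms are base 2, and $H$ and $I$ denote entropy and mutual information. Note that
$$\kappa=\max_{y>0}\frac{\log y}{2y},\qquad\text{attained at }y=e.\tag{1}$$

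### 3.2 Existing Tools

**Theorem 3.1 ([5]).** With probability at least $1-\delta$, in time $nd\cdot\mathrm{poly}(k/\epsilon,\log(nd/\delta))$, one can compute an *$\epsilon$-coreset* of size $\mathrm{poly}(k/\epsilon,\log(1/\delta))$. This is a positively weighted subset of $P$ that preserves the cost of every set of at most $k$ centers within a factor $1\pm\epsilon$.

**Theorem 3.2 ([18], [19]).** There are absolute constants $\alpha,b_0,c_0>0$ with the following property. For $\ell\ge2$ and $M\ge c_0\ell\log^{c_0}\ell$, a 3CNF formula of bit length $\ell$ can be mapped in time $\mathrm{poly}(M)$ to a formula with exactly $M$ clauses. Each clause has at most three literals, on distinct variables, and each variable occurs at most $b_0$ times. If the input is satisfiable, so is the output. Otherwise, every assignment falsifies at least $\alpha M$ clauses.

We call the outputs *gap formulas*. The exact clause count is obtained by taking disjoint copies and adding fresh unit clauses.

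**Theorem 3.3 ([20]).** Given two circuits $C_1,C_2$ fed with uniform bits, the promise problem of distinguishing $H(C_1)\ge H(C_2)+1$ from $H(C_2)\ge H(C_1)+1$ is in $\mathsf{AM}$. It therefore has nondeterministic circuits of polynomial size.

### 3.3 Problem Statement

In a *scheme*, each source sends one message, computed from its data and shared random coins $R$. The server outputs at most $k$ centers $X$ as an arbitrary function of the messages and $R$. We use the three metrics of [1], with communication measured in bits.

- *Approximation error:* For every $\rho$-bounded $P$, we require $\mathrm{cost}(P,X)\le(1+\epsilon)\mathrm{OPT}$ with probability at least $1-\delta$.
- *Communication cost:* Each message has $B$ bits, after padding if necessary.
- *Complexity:* This is the running time of a source. Our lower bounds allow any randomized Boolean circuit, with input gates counted in its size.

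We describe algorithms in real arithmetic. Their numerical steps (SVD, Gaussian sampling, orthogonalization) can be carried out to polynomially many bits in polynomial time.

## 4 Joint DR, CR, and QT at a Single Data Source

### 4.1 A Water-filling Algorithm

An error $E$ in the data matrix moves the centroids of a $k$-partition at a cost of at most $k\|E\|_2^2$. We therefore quantize in the spectral norm.

**Lemma 4.1.** For each $\gamma\in(0,1/4)$ there is an integer $C_\gamma$ such that the following holds. Let $A\in\mathbb R^{n'\times d_0}$, where $d_0\ge C_\gamma n'^2$ is a multiple of $C_\gamma$, and let $\theta>0$. In polynomial time, with probability at least $1/2$, one can encode a matrix $\hat A$ with $\|A-\hat A\|_2^2\le(1+O(\gamma))\theta$. The encoding has at most
$$d_0\sum_{i:\,\sigma_i^2>\theta}\min\Big\{(\kappa+\gamma)\frac{\sigma_i^2}{\theta},\ \frac12\log\frac{\sigma_i^2}{\theta}+4\Big\}$$
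bits, plus a header of $O_\gamma\big(n'^2\log(2n'+\|A\|_F^2/\theta)+|\log\theta|\big)$ bits.

In the algorithm below, $C_0$ is a large absolute constant and $\gamma<1/(2C_0)$.

> **Algorithm 1: $k$-Means under CR + DR + QT**
>
> *Data source:*
> 1. Compute a $\gamma\epsilon$-coreset $(S,w)$. Report its weights and a JL projection of its points with distortion $1\pm\gamma\epsilon$.
> 2. Form the matrix with rows $\sqrt{w(p)}\,p$ for $p\in S$. Split it into blocks $A_t$ of $d_0$ columns.
> 3. Encode each nonzero block by Lemma 4.1 with
> $$\theta_t=\frac{(1-C_0\gamma)\epsilon}{k}\Big(\mathrm{tail}(A_t)+\frac\gamma\rho\|A_t\|_F^2\Big).$$
> Retry with fresh coins until the error bound holds, and report the successful trial.
>
> *Server:*
>
> 4. Find an optimal $k$-partition of the projected coreset.
> 5. Return the weighted centroids of the decoded points under that partition.

**Theorem 4.1.** For every $\eta\in(0,1)$, Algorithm 1 with suitable $\gamma$ and $d_0$ is a scheme with complexity $ndQ$ and communication cost at most
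$$d\Big[(1+\eta)\frac{\kappa k}{\epsilon}+\frac k2\log\frac\rho\epsilon+O_\eta(k)\Big]+Q,$$
where $Q=\mathrm{poly}_\eta(k/\epsilon,\log(nd\Delta\rho/\delta))$.

A source that solves the problem itself avoids the first term.

**Theorem 4.2.** There is a scheme with complexity $ndQ\,2^{\tilde O(k/\epsilon)}$ and communication cost at most $d[\frac k2\log\frac\rho\epsilon+O(k)]+Q$.

### 4.2 Optimality

Our main theorem states that any source which improves on the constant $\kappa$ yields short certificates of unsatisfiability.

**Theorem 4.3.** There is an absolute constant $c$ such that, for every $\eta\in(0,1)$, there exist $k_0,\epsilon_0,C$ with the following property. Let $\rho=2$, $\delta\in[0,1)$, and
$$k\ge k_0,\quad\epsilon\le\epsilon_0,\quad d\ge Ck/\epsilon,\quad n\ge(k/\epsilon)^{12},\quad\Delta\ge d^2.\tag{2}$$
Suppose that a single-source scheme has a source circuit of size $t$ and communication cost
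$$B\le(1-\delta-\eta)\,\kappa\,\frac{kd}{\epsilon}.$$
Then the unsatisfiable 3CNF formulas of length $\ell=\big\lfloor\frac{k/\epsilon}{C\log^c(k/\epsilon)}\big\rfloor$ are recognized by a nondeterministic circuit of size $(Ct)^c$.

**Corollary 4.3.1.** Fix $\eta$ and $\delta$. Consider a family of schemes for $\rho=2$ with communication cost at most $(1-\delta-2\eta)\kappa kd/\epsilon+\mathrm{poly}(k/\epsilon,\log(nd\Delta))$.

1) Suppose the complexity is polynomial, either for one fixed $\epsilon\le\epsilon_0$ and all large $k$, or for one fixed $k\ge k_0$ and all small $\epsilon$. Then $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.

2) Assume that unsatisfiability at length $\ell$ requires nondeterministic circuits of size $2^{\ell^{1-o(1)}}$. Then, for every $\beta>0$, the complexity cannot be $2^{(k/\epsilon)^{1-\beta}}\mathrm{poly}(nd\log\Delta)$ along any sequence with $k\ge k_0$, $\epsilon\le\epsilon_0$, and $k/\epsilon\to\infty$.

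*Remark:* For $\delta\to0$, $\rho\ge2$, and $\log\rho=o(1/\epsilon)$, these bounds match Theorem 4.1. Some hardness assumption is necessary, since if $\mathsf P=\mathsf{NP}$ the cost in Theorem 4.2 is attainable in polynomial time.

### 4.3 The Hard Datasets

Our datasets contain about $1/(e\epsilon)$ independent random matrices, each of size roughly $k\times d$. Good centers reveal one of these matrices up to relative squared error $1/e$. The satisfiability of certain formulas determines which one. A source that cannot tell which one matters must describe all of them, at $\frac12\log e$ bits per entry.

To make this precise, fix a map $\mathrm{code}:[h]\to\{0,1\}^L$ with $L=O(\log h)$, whose words differ pairwise in at least $L/4$ positions. The greedy construction provides one. A *tuple* $\Phi$ consists of $4L$ gap formulas $\varphi^{\rm L}_{l,s},\varphi^{\rm R}_{l,s}$ on disjoint variables, for $l\in[L]$ and $s\in\{0,1\}$, each with $M$ clauses. The tuple *points to* $j=(a,b)\in[h]^2$ if its satisfiable formulas are exactly
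$$\varphi^{\rm L}_{l,\mathrm{code}(a)_l}\quad\text{and}\quad\varphi^{\rm R}_{l,\mathrm{code}(b)_l},\qquad l\in[L].\tag{3}$$

**Lemma 4.2.** For every $\eta\in(0,1)$ there are $k_0,\epsilon_0,C$ such that the following holds under (2). Let $h=\lfloor(e\epsilon)^{-1/2}\rfloor$. There are $M=\Omega_\eta(k/(\epsilon L))$, independent random matrices $\Xi=(\Xi_j)_{j\in[h]^2}$, and datasets $P(\Phi,\Xi)$ such that:

1) In time $\mathrm{poly}(d)$, one can sample $\Xi$ exactly from uniform bits and compute $P(\Phi,\Xi)$.

2) $P(\Phi,\Xi)$ is the union of a part that depends only on $\Xi$ and a part that depends only on $\Phi$.

3) Suppose $\Phi$ points to $j$, and a scheme for $\rho=2$ is run on $P(\Phi,\Xi)$. If $W$ denotes all the messages, then
$$I(\Xi_j;W\mid R)\ \ge\ I_0:=\Big(1-\delta-\frac\eta2\Big)\frac{\kappa kd}{\epsilon h^2}.$$

## 5 Joint DR, CR, and QT across Multiple Data Sources

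### 5.1 The Optimal Per-source Cost

Now let $P$ be split among $m\ge2$ sources. A source may be unable to tell which matrix matters simply because another source holds the formulas.

**Theorem 5.1.**

1) If every source runs Algorithm 1 and the server uses the union of the coresets, then Theorem 4.1 holds for each source, with $\delta/m$ in place of $\delta$ in $Q$.

2) Under (2), every scheme for $\rho=2$ has $B\ge(1-\delta-\eta)\kappa kd/\epsilon$, regardless of the complexity of the sources.

### 5.2 Summary of Comparison

The table lists leading terms for $\rho=2$, high dimension, $k,1/\epsilon\to\infty$, and $\delta\to0$.

| Result | Communication per source | Sources |
|---|---|---|
| Quantized coreset [6] | $\tilde O(kd\min\{\sqrt k/\epsilon^2,1/\epsilon^4\})$ bits | polynomial time |
| [2], as analyzed in [1] | $O(kd/\epsilon^2)$ scalars | polynomial time |
| Principal components [3] | $O(kd/\epsilon)$ scalars | polynomial time |
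| Algorithm 1 | $(1+o(1))\kappa kd/\epsilon$ bits | any number, near-linear time |
| Theorem 4.3 (conditional) | $\ge(1-o(1))\kappa kd/\epsilon$ bits | one, time $2^{(k/\epsilon)^{1-\beta}}\mathrm{poly}$ |
| Theorem 4.2 | $(\frac12+o(1))kd\log\frac1\epsilon$ bits | one, time $2^{\tilde O(k/\epsilon)}\mathrm{poly}$ |
| Theorem 5.1 | $\ge(1-o(1))\kappa kd/\epsilon$ bits | two or more, unbounded |

## 6 Conclusion

We determined the cost of offloading high-dimensional $k$-means in one round, including its leading constant. This answers, asymptotically, the configuration question raised in [1]. On the hardest inputs, the source should keep $k/(e\epsilon)$ principal components and spend about $0.72$ bits on each of their coordinates.

The thresholds $k_0$ and $1/\epsilon_0$ in our proof are very large, and we have not optimized them. The optimal cost for small $k$ or for $d\ll k/\epsilon$ remains open, as does the need for the factor $1-\delta$.

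## Appendix A: Proofs

### A.1 Proof of Lemma 4.1

Write $A=\sum_{i\le n'}\sigma_iu_iv_i^T$ and $y_i=\sigma_i^2/\theta$. If $y_i\le1$, set $\hat v_i=0$. Otherwise, round $y_i$ up to a power $\bar y_i$ of $2^\gamma$, and draw an independent Haar orthogonal matrix $O_i$ from the shared coins. We encode $\hat v_i$ with $\|v_i-\hat v_i\|^2\le1/\bar y_i$ as follows.

*Case $y_i\le32$.* By the Gaussian rate-distortion theorem [8, Ch. 10], there is a block code for the standard Gaussian source with rate at most $\frac12\log\bar y_i+\gamma/2$ and mean squared error strictly below $1/\bar y_i$. Only $O_\gamma(1)$ such codes are needed, and we let their block lengths divide $C_\gamma$.

Draw a shared radius $\varrho$ distributed as the norm of a standard Gaussian vector in $\mathbb R^{d_0}$. Then $g=\varrho O_iv_i$ is standard Gaussian. Encode it blockwise as $\hat g$, and set $\hat v_i=O_i^T\hat g/\varrho$. By Chebyshev's inequality, $\|g-\hat g\|^2/\|g\|^2\le1/\bar y_i$ except with probability $O_\gamma(1/d_0)$. The rate is at most $\frac12\log y_i+\gamma$, which is at most $(\kappa+\gamma)y_i$ by (1).

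*Case $y_i>32$.* Round the coordinates of $O_iv_i$ to multiples of $2/\sqrt{d_0\bar y_i}$, and rotate back. The resulting integer vector has $\ell_1$-norm at most $d_0\sqrt{\bar y_i}$. There are at most $(4e\sqrt{\bar y_i})^{d_0}$ such vectors. Sending the lexicographic rank takes rate at most $\frac12\log y_i+4$, which is at most $\kappa y_i$ in this range.

It remains to combine the errors. Let $a_i$ be the unit vector along $v_i-\hat v_i$, with $a_i=v_i$ if the error is zero. The $a_i$ are independent, and the law of $a_i$ is invariant under orthogonal maps fixing $v_i$. Hence $a_i=\alpha_iv_i+\beta_iv_i'$, where $\alpha_i^2+\beta_i^2=1$ and $v_i'$ is uniform on the unit sphere of $v_i^\perp$. For $i\ne l$, Cauchy-Schwarz gives
$$\mathbb E\langle a_i,a_l\rangle^2\le\mathbb E\big[\langle v_i,v_l'\rangle^2+\langle v_i',v_l\rangle^2+\langle v_i',v_l'\rangle^2\big]\le\frac3{d_0-1}.$$
For large $C_\gamma$, with probability at least $1/2$, all encodings succeed and the Gram matrix of the $a_i$ is within $\gamma$ of the identity in Frobenius norm. Since $\sigma_i^2\|v_i-\hat v_i\|^2\le\theta$ for all $i$, we then have
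$$\Big\|\sum_i\sigma_iu_i(v_i-\hat v_i)^T\Big\|_2^2\le(1+\gamma)\theta.$$
The header contains the $\bar y_i$ and the vectors $\sigma_iu_i$, rounded entrywise to within $\gamma\sqrt\theta/(2n'^{3/2})$. As $\|\hat v_i\|\le2$, this rounding adds at most $\gamma\sqrt\theta$ to the spectral error. ∎

### A.2 Proofs of Theorems 4.1, 4.2, and 5.1(1)

We treat any $m\ge1$.

*Precision.* After merging duplicate coreset points, round each weight up to a multiple of a power of two in $[\gamma\epsilon/2,\gamma\epsilon]$. Since $S\subseteq P$, this changes each cost by at most $\gamma\epsilon\,\mathrm{cost}(P,X)$. Considering a distant center shows that the weights sum to $O(n)$.

All sources use the same JL map. Distinct data points are at distance at least 1, so $O_\gamma(\log(nd\Delta/(\epsilon\delta)))$ bits per projected coordinate preserve all pairwise distances within $1\pm O(\gamma\epsilon)$.

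Choose $d_0\le Q$ large enough that each header and trial number fit in $d_0$ bits, and pad the last block with zeros. Allow $O(\log(md/\delta))$ trials per block. Then all randomized steps succeed with probability at least $1-\delta$.

*Approximation error.* Let $A$ stack the matrices of all the sources. A partition of the coreset corresponds to an orthogonal projection $\Pi$ of rank at most $k$, and its cost is $\|A-\Pi A\|_F^2$. Submatrices of a rank-$k$ matrix have rank at most $k$, so
$$\sum_t\mathrm{tail}(A_t)\le\mathrm{tail}(A)\le(1+O(\gamma\epsilon))\mathrm{OPT}.$$
The coreset property for $X=\{0\}$ gives $\|A\|_F^2\le(1+O(\gamma\epsilon))\rho\,\mathrm{OPT}$. The squared spectral norm of a block matrix is at most the sum of those of its blocks. Therefore
$$k\|A-\hat A\|_2^2\le(1+O(\gamma))\,k\sum_t\theta_t\le(1+O(\gamma))(1-C_0\gamma)\epsilon\,\mathrm{OPT}.$$
The cost of a partition is a nonnegative combination of squared pairwise distances. Hence the server's partition $\Pi$ has cost at most $(1+O(\gamma\epsilon))\mathrm{OPT}$. The coreset cost of the output is at most
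$$\|A-\Pi\hat A\|_F^2=\|A-\Pi A\|_F^2+\|\Pi(A-\hat A)\|_F^2\le(1+O(\gamma\epsilon))\mathrm{OPT}+k\|A-\hat A\|_2^2.$$
For large $C_0$, this gives $\mathrm{cost}(P,X)\le(1+\epsilon)\mathrm{OPT}$.

*Communication and complexity.* In each block, the indices $i>k$ cost at most
$$(\kappa+\gamma)\,\mathrm{tail}(A_t)/\theta_t\le(1+O(\gamma))\kappa k/\epsilon$$
bits per column. By concavity, the indices $i\le k$ cost at most $\frac k2\log(1+\frac{2\rho}{\gamma\epsilon})+4k$ bits per column. The time after computing the coreset is $d\cdot\mathrm{poly}(d_0)$. Taking $\gamma$ to be a small multiple of $\eta$, and enlarging $Q$, proves Theorems 4.1 and 5.1(1).

For Theorem 4.2, the source finds a $(1+\epsilon/2)$-approximate partition by [10], repeating $O(\log(2/\delta))$ times. It sends the cluster sizes and applies lines 2–3 to the $k$ weighted centroids. The server returns the decoded centroids. All tails are now zero, so the first term of the communication cost disappears. The added $k$-means cost is at most $\|A-\hat A\|_F^2=O(\gamma)\epsilon\,\mathrm{OPT}$, so a small constant $\gamma$ suffices. ∎

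### A.3 Proof of Lemma 4.2

Let $\gamma$ be a sufficiently small power of $1/2$, depending on $\eta$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Set
$$q=\gamma^{-1500},\quad N=\lfloor\gamma^3h\rfloor^2,\quad G=\lfloor k/q^2\rfloor,\quad G_a=\lfloor\gamma G\rfloor,\quad G_p=G-G_a,\quad M=\Big\lfloor\frac{G_aN}{24L}\Big\rfloor.$$
Choose $k_0$ and $\epsilon_0$ so that $k\ge q^2\gamma^{-16}$ and $h\ge\gamma^{-21}$. Then $G_aN/12\le4LM\le G_aN/6$, and $M=\Omega_\eta(k/(\epsilon L))$.

Each point will have three blocks of coordinates, at decreasing scales. The first forces clusters to resemble simple sets called cells. The second forces these cells to correspond to $j$. The third carries the random matrices.

#### Step 1: Construction

There are $G_p$ *payload groups*. Each has $h$ left and $h$ right *registers*, indexed by $[h]$. There are also $G_a$ *anchor groups*, each with two registers and $N$ *slots*.

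Place the at most $G_aN/2$ variables of $\Phi$ in distinct slots, so that variables sharing a clause lie in different groups. Greedy placement works: at each step at most $G_a/2$ groups are full, and at most $2b_0$ are blocked.

We build a finite measure space $(\Omega,\mu)$. Each point has a *type*, which specifies a set of *active* registers. Each active register holds a letter in $[q]$. Given the type, the letters are uniform and 10-wise independent. There are three kinds of types.

- **Base.** For each group, one type of mass $q^2$ activates that group's registers.
- **Bit.** For each payload group, slot $v$, and sign $\sigma=\pm1$, there is one type of mass $q^2/(NG_p)$. It activates all registers of the payload group and of the anchor group of $v$.
- **Test.** For each payload group and each clause of $\varphi^{\rm L}_{l,s}$, there is one type of mass $\gamma^2q^2/(NG_p)$. It activates the registers of the anchor groups of the clause's variables. It also activates all registers of the payload group, except the left registers $a'$ with $\mathrm{code}(a')_l=s$. The formulas $\varphi^{\rm R}_{l,s}$ are treated symmetrically.

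Then $\mu(\Omega)\le2k$, and each register is active on mass at most $4q^2$.

An *item* is a register together with a letter. A *cell* is the set of points holding two given distinct items, so it has mass at most 4. A cell is *proper* if its items lie in different registers of one group. Let $K^\circ$ denote the set of base points of a cell $K$. Then $\mu(K^\circ)=1$ if $K$ is proper, and $K^\circ=\emptyset$ otherwise. A proper cell of a payload group has mass $1+O(\gamma)$.

The data point at $\omega\in\Omega$ is
$$p(\omega)=\big(\gamma^{-10}f(\omega),\ \gamma^{-2}w(\omega),\ z(\omega)\big),$$
padded with zeros. We define the three blocks in turn, writing $\mathbf e$ for standard basis vectors.

*The block $f$* has one coordinate per item. On an active register with letter $x$, it equals $\mathbf e_x-\frac1q\mathbf 1\in\mathbb R^q$. On inactive registers it is zero.

*The block $w$* has one coordinate per *copy* $(v,r)$, where $v$ is a slot and $r\in[q]^2$. Let $r(v)$ be the pair of letters that $\omega$ holds in the anchor group of $v$. Then
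$$w=0\ \text{ (base)},\qquad w=\sigma\sqrt N\,\mathbf e_{v,r(v)}\ \text{ (bit)},\qquad w=\frac{\sqrt N}4\sum_v\sigma_v\,\mathbf e_{v,r(v)}\ \text{ (test)}.$$
The last sum is over the variables of the clause, and $\sigma_v$ is the sign of the literal.

*The block $z$* has dimension $d'$, the largest perfect square not exceeding $d-k/\epsilon$. The first two blocks together have fewer than $k/\epsilon$ coordinates.

Identify $[q]$ with $\mathbb F_2^{\log q}$. For $j'=(a',b')\in[h]^2$, a payload group, and nontrivial characters $\chi,\chi'$, consider the function equal to
$$q^{-1}\,\chi(\text{letter in left register }a')\,\chi'(\text{letter in right register }b')$$
on the base points of that group, and zero elsewhere. This gives $k':=G_p(q-1)^2=(1-O(\gamma))k$ functions $\psi_{j',\nu}$ for each $j'$. By 4-wise independence, all $k'h^2$ functions are orthonormal in $L^2(\mu)$.

Each $\Xi_{j'}$ is a $k'\times d'$ matrix with independent entries distributed as $\mathrm{Bin}(4V,\frac12)-2V$. These have mean 0 and variance $V$. We take $V\ge1/\gamma$ to be a perfect square, depending only on $\gamma$, for which each entry has entropy at least $\frac12\log(2\pi eV)-\gamma$. Such a $V$ exists by the classical asymptotics of binomial entropy. Put $Z_{j'}=\Xi_{j'}/\sqrt{Vd'}$, with rows $Z_{j',\nu}$, and define
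$$z(\omega)=\sum_{j',\nu}\psi_{j',\nu}(\omega)Z_{j',\nu}.$$

*Realization as a dataset.* Generate the letters by evaluating all polynomials of degree at most 9 over the smallest binary field of size at least $\max(q,2h+6)$, keeping $\log q$ bits of each value. Give test, bit, and base types the multiplicities $1$, $\gamma^{-2}$, and $NG_p\gamma^{-2}$, respectively. This yields at most $(k/\epsilon)^{12}$ points of equal mass. After scaling by $q\sqrt{Vd'}$, all coordinates are integers of magnitude at most $d^2$.

Test points depend only on $\Phi$, and the other points depend only on $\Xi$. This proves parts 1) and 2). Rescaling does not affect approximation ratios, so we continue with $p$ and $\mu$.

#### Step 2: Gains and the planted partition

Let $Z$ stack all the $Z_{j'}$. It has at most $k/\epsilon$ rows. For large $C$, the singular value bound for sub-Gaussian matrices [22, Thm. 4.6.1] shows that
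$$\|ZZ^T-\mathrm{Id}\|_2\le\gamma\tag{4}$$
with probability at least $1-\gamma$. Until Step 7, assume that (4) holds and that $\Phi$ points to $j=(a,b)$.

The *gain* of a set $S$ in a block $F$ is $\|\int_SF\|^2/\mu(S)$, or 0 if $S$ is empty. For a partition $S_1,\dots,S_k$, let $g_f,g_w,g_z$ be the total gains in the three blocks. Let $\bar p_i$ be the centroid of $S_i$. Serving each $S_i$ by a center $x_i$ costs
$$\int\|p\|^2-\gamma^{-20}g_f-\gamma^{-4}g_w-g_z+\mathrm{Err},\qquad\text{where }\ \mathrm{Err}:=\sum_i\mu(S_i)\|x_i-\bar p_i\|^2.\tag{5}$$

Each $w(\omega)$ has at most three nonzero coordinates, each of magnitude at most $\sqrt N$. Each coordinate of $w$ is supported on mass at most $3/N$. Thus $\int\langle w,y\rangle^2\le9$ for every unit vector $y$. Together with Bessel's inequality and (4), this gives, for all $\phi\in L^2(\mu)$,
$$\Big\|\int\phi\,w\Big\|^2\le9\int\phi^2,\qquad\Big\|\int\phi\,z\Big\|^2\le(1+\gamma)\int\phi^2.\tag{6}$$
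In particular, $g_w\le9k$ and $g_z\le(1+\gamma)k$.

The first two blocks contribute $O(\gamma^{-20}h+\gamma^{-4}N)k=O(\gamma)kh^2$ to $\int\|p\|^2$. The third contributes $\|Z\|_F^2=(1\pm O(\gamma))kh^2$, and every partition costs at least $\|Z\|_F^2-g_z$. Hence the dataset is 2-bounded, and
$$\epsilon\,\mathrm{OPT}\le(1/e+O(\gamma))k.\tag{7}$$

The *planted cells* are the proper cells of the anchor groups, together with the cells on left register $a$ and right register $b$ of each payload group. There are $Gq^2\le k$ of them. Fix satisfying $\pm1$ assignments of the satisfiable formulas, and give all other slots the value $+1$. We assign each point to a planted cell containing it.

- A base point goes to its unique planted cell.
- A bit point goes to its anchor cell if $\sigma$ is the value of $v$, and to its payload cell otherwise.
- A test point of a satisfiable formula goes to the anchor cell of one true literal.
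- Any other test point goes to its payload cell. By (3), registers $a$ and $b$ are both active there.

Denote the gains of this partition by $g_f^*,g_w^*,g_z^*$. We claim that
$$g_f^*\ge2(1-1/q)\mu(\Omega),\qquad g_w^*\ge G_aq^2/2,\qquad g_z^*\ge(1-O(\gamma))k.\tag{8}$$
The first bound holds because two registers are constant on each part.

For the second, let $T$ be any subset of a proper anchor cell with letters $r$, and let $\pi$ be its base mass. For each slot $v$ of that group, define two pairs of quantities:

- $\beta_v^\pm$ is $N$ times the mass of bit points in $T$ with slot $v$ and sign $\pm$;
- $\tau_v^\pm$ is $N$ times the mass of test points in $T$ whose clause contains $v$ with sign $\pm$.

Then $\beta_v^\pm\le1$ and $\tau_v^++\tau_v^-\le b_0\gamma^2$. The cell's *own* coordinates $(v,r)$ contribute the following to the gain of $T$ in $w$:
$$\mathrm{own}(T)=\frac{\operatorname{avg}_v\big(\beta_v^+-\beta_v^-+(\tau_v^+-\tau_v^-)/4\big)^2}{\mu(T)},\qquad\mu(T)=\pi+\operatorname{avg}_v(\beta_v^++\beta_v^-+\tau_v^++\tau_v^-).\tag{9}$$
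In a planted part, only the true sign of each slot occurs, with $\beta_v=1$. So (9) equals $\operatorname{avg}(1+\tau_v/4)^2/(2+\operatorname{avg}\tau_v)\ge1/2$.

For the third bound, let $Y$ be the matrix with rows $\bar z_K:=\int_{K^\circ}z$, indexed by the $k_p:=G_pq^2$ planted payload cells. Each $\psi_{j,\nu}$ is constant on each such $K^\circ$, and these sets have unit mass. Since $Z_{j,\nu}=\int\psi_{j,\nu}z$, we get
$$Z_j=\Psi Y\tag{10}$$
for a fixed matrix $\Psi$ with orthonormal rows. As $z$ vanishes off the base points,
$$g_z^*\ge\|Y\|_F^2/(1+O(\gamma))\ge\|Z_j\|_F^2/(1+O(\gamma)).$$
This proves (8).

#### Step 3: Clusters resemble cells

**Claim.** For every partition $S_1,\dots,S_k$, there are cells $K_1,\dots,K_k$ such that
$$g_f\le2\mu(\Omega)-U/2+O(q^{-1/70})k,\qquad\text{where }\ U:=\sum_i\mu(S_i\setminus K_i).\tag{11}$$

*Proof.* Fix $i$. Let $y$ be a unit vector along $\int_{S_i}f$, or any unit vector if this integral is zero. By Cauchy-Schwarz, the gain of $S_i$ is at most $\int_{S_i}\langle f,y\rangle^2$. Number the items so that $|y_1|\ge|y_2|\ge\cdots$, and let $K_i$ be the cell of items 1 and 2.

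Put $\vartheta=q^{-1/7}$, and call item $x$ *heavy* if $|y_x|>\vartheta$. There are at most $\vartheta^{-2}$ heavy items, and their values $|y_x|$ sum to at most $1/\vartheta$. Let $y'$ be $y$ with its heavy entries set to zero. At each point,
$$\langle f,y\rangle=\sum_{\text{heavy }x\text{ held}}y_x\ -\ \frac1q\sum_{\substack{\text{heavy }x\text{ in}\\ \text{active registers}}}y_x\ +\ \langle f,y'\rangle.$$
Let $D_i$ equal the first sum if the point holds at most two heavy items, and 0 otherwise. Then $D_i^2\le2$ everywhere. Outside $K_i$,
$$D_i^2\le(|y_1|+|y_3|)^2\le\tfrac32(y_1^2+2y_3^2)\le\tfrac32.$$
Hence $\sum_i\int_{S_i}D_i^2\le2\mu(\Omega)-U/2$. The remainder $E_i=\langle f,y\rangle-D_i$ has three terms.

(i) If a point holds $u\ge3$ heavy items, the square of the first sum is at most $u\le3\binom u3$. Three given items are held together on mass at most $4/q$. So the square of this term has integral $O(\vartheta^{-6}/q)=O(q^{-1/7})$ over $\Omega$.

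(ii) The second term has magnitude at most $q^{-6/7}$ everywhere.

(iii) Given the type, $\langle f,y'\rangle$ is a sum of 10-wise independent, mean-zero variables, one per active register. Each is bounded by $2\vartheta$. Their total variance is at most
$$s^2:=\frac1q\sum_{x\text{ in active registers}}y_x^2\le\frac1q.$$
Rosenthal's inequality [21] states that $\mathbb E(\sum X_c)^{10}=O\big(\sum\mathbb EX_c^{10}+(\sum\mathbb EX_c^2)^5\big)$ for independent mean-zero $X_c$. The tenth moment depends only on 10-wise marginals, so here it is $O(\vartheta^8s^2+s^{10})=O(\vartheta^8s^2)$. Since $\int s^2\le4q$, we obtain $\int_\Omega\langle f,y'\rangle^{10}=O(q^{-1/7})$.

Now sum over $i$, applying Hölder's inequality to term (iii) with $\mu(\Omega)\le2k$. This gives $\sum_i\int_{S_i}E_i^2=O(q^{-1/35})k$. Cauchy-Schwarz on the cross terms $D_iE_i$ gives (11). ∎

Let $X=\{x_1,\dots,x_k\}$ be a $(1+\epsilon)$-approximation, with repetitions allowed. Let $S_1,\dots,S_k$ be the partition it induces. The planted partition, served by its centroids, costs at least $\mathrm{OPT}$. Combining (5)–(8) and (11), and using $\gamma^{-20}q^{-1/70}\le\gamma$, we get
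$$\mathrm{Err}+\tfrac12\gamma^{-20}U+\gamma^{-4}(g_w^*-g_w)\le(1/e+O(\gamma))k.\tag{12}$$
Since $g_w\le9k$, it follows that $U=O(\gamma^{16})k$.

Let $T_i=S_i\cap K_i$, and let $\pi_i\le1$ be its base mass. Call $i$ *good* if
$$(1-\pi_i)+\mu(S_i\setminus K_i)\le\gamma^{10}.$$
Since $\sum_i\pi_i\ge Gq^2-U$, the left sides sum to at most $q^2+2U=O(\gamma^{16})k$. We conclude that:

- only $O(\gamma^6)k$ indices are not good;
- the points outside $\bigcup_{i\text{ good}}T_i$ have mass $O(\gamma^6)k$;
- for good $i$, the cell $K_i$ is proper and $1/2\le\mu(T_i)\le4$;
- the cells $K_i$ of good indices are distinct, because $\pi_i>1/2$.

We call these the *good cells*.

#### Step 4: Anchor clusters define an assignment

We now bound $g_w$. By (6), the indices that are not good contribute $O(\gamma^6)k$. Also by (6), replacing $S_i$ by $T_i$ for a good $i$ lowers its gain by at most $O(\gamma^5)$.

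Next consider a coordinate $(v,r)$, whose absolute value has integral at most $3/\sqrt N$. The other proper cells of the same anchor group miss its support. By independence of the letters, a proper cell of a different group contains at most a $q^{-2}$ fraction of that integral. The $T_i$ are disjoint, so this coordinate contributes at most $18/(q^2N)$ in total to the good $T_i$ whose cells do not own it. Summing over all $G_aNq^2$ coordinates gives $O(k/q^2)$.

It remains to bound (9) for good anchor cells. Put $x=|\beta_v^+-\beta_v^-|\le1$ and $y=|\tau_v^+-\tau_v^-|=O(\gamma^2)$. Then
$$\Big(x+\frac y4\Big)^2\le\frac{1+x}2+\frac y2+O(\gamma^4)\le\frac{1+\beta_v^++\beta_v^-+\tau_v^++\tau_v^-}2-\min(\tau_v^+,\tau_v^-)+O(\gamma^4).$$
Let $\lambda_i:=\operatorname{avg}_v\min(\tau_v^+,\tau_v^-)$, computed for $T_i$. Since $1-\pi_i\le\gamma^{10}$ and $1/2\le\mu(T_i)\le4$,
$$\mathrm{own}(T_i)\le\tfrac12-\tfrac14\lambda_i+O(\gamma^4).$$
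There are at most $G_aq^2\le\gamma k$ good anchor cells. Writing $\Lambda$ for the sum of $\lambda_i$ over them, we obtain
$$g_w\le G_aq^2/2-\Lambda/4+O(\gamma^5)k.$$
Substituting this and (8) into (12) gives
$$\mathrm{Err}\le(1/e+O(\gamma))k,\qquad\Lambda=O(\gamma^4)k.\tag{13}$$

For each copy $(v,r)$ owned by a good cell, assign the sign with the larger $\tau_v^\pm$, breaking ties arbitrarily. Assign $+1$ to all other copies. Call a test point *false* if the values of its copies $(v,r(v))$ falsify its clause. By the choice of signs, the false points lying in the sets $T_i$ of good anchor cells have total mass at most $\Lambda$. Consequently,
$$\mu(\text{false points in no good payload cell})\le\Lambda+O(\gamma^6)k=O(\gamma^4)k.\tag{14}$$

#### Step 5: Almost all planted payload cells are good

Let $k_*$ be the number of good planted payload cells. The total number of good payload cells is at most $k_p/(1-\gamma^{10})$.

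Fix an unsatisfiable formula $\varphi$ of $\Phi$, and draw one of its test points at random. The variables of its clause lie in different groups, so their copies are independent and uniform. The point is therefore false with the same probability that a random clause is falsified when every variable takes the value of an independent random copy. This probability is at least $\alpha$.

Let $k_\varphi$ count the good payload cells whose two registers are both active in the tests of $\varphi$ for their group. Being false depends only on the clause and on at most six anchor letters. It is thus independent of the payload group and of any two payload letters. By a union bound, the point is false and lies in no good payload cell with probability at least $\alpha(1-k_\varphi/k_p)$.

A proper payload cell that is not planted uses a left register $a'\ne a$ or a right register $b'\ne b$. In the first case, there are at least $L/4$ positions $l$ with $\mathrm{code}(a')_l\ne\mathrm{code}(a)_l$. For each of them, $\varphi^{\rm L}_{l,\mathrm{code}(a')_l}$ is unsatisfiable and its tests leave $a'$ inactive. The second case is symmetric. So such a cell is counted in $k_\varphi$ for at most $7/8$ of the $2L$ unsatisfiable formulas. Hence
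$$\operatorname{avg}_\varphi\,(1-k_\varphi/k_p)\ge\tfrac18(1-k_*/k_p)-O(\gamma^{10}).$$
The test points of these formulas have total mass $2LM\gamma^2q^2/N=\Omega(\gamma^3)k$, divided equally among the formulas. Comparing with (14) gives
$$k_*\ge(1-O(\gamma))k_p.\tag{15}$$

#### Step 6: The centers reveal $Z_j$

Let $i$ be good, with $K=K_i$ a planted payload cell. Then $\mu(S_i\triangle K^\circ)=O(\gamma)$, so $\mu(S_i)=1\pm O(\gamma)$. By (6), the third block of $\bar p_i$ is within $O(\sqrt\gamma)$ of $\bar z_K$.

Let row $K$ of a matrix $\hat Y$ be the third block of $x_i$. Set the remaining rows to zero. By (15) there are $O(\gamma)k$ such rows, and by (6) the corresponding rows of $Y$ have squared norm at most 2. Using (10), (13), and the triangle inequality,
$$\|\Psi\hat Y-Z_j\|_F^2\le\|\hat Y-Y\|_F^2\le(1/e+O(\sqrt\gamma))k'.\tag{16}$$
The matrix $\hat Y$ is determined by $X$ and a partial map from planted payload cells to centers. There are at most $(k+1)^k$ such maps.

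#### Step 7: Counting information

We use the following standard bound. Suppose that a random vector $\xi\in\mathbb Z^{n_0}$ can be estimated from an observation $\mathcal O$ with expected squared error at most $Dn_0$. Then
$$H(\xi\mid\mathcal O)\le\frac{n_0}2\log\big(2\pi e(D+\tfrac1{12})\big).\tag{17}$$
To see this, add independent uniform noise on $[-\frac12,\frac12]^{n_0}$, which turns entropy into differential entropy. Then subtract the estimate and apply the Gaussian maximum-entropy bound [8].

Let $n_0=k'd'=(1-O(\gamma))kd$. Let $\mathcal E$ be the event that (4) holds and the scheme succeeds. Since (4) implies 2-boundedness, $p_0:=\Pr[\mathcal E]\ge1-\delta-\gamma$. Let $\Gamma$ be the partial map of Step 6 on $\mathcal E$, and a special symbol otherwise. For large $C$, we have $H(\Gamma)\le1+k\log(k+1)\le\gamma n_0$.

On $\mathcal E$, (16) gives an estimate of $\Xi_j$ from $(W,R,\Gamma)$ with $D=(1/e+O(\sqrt\gamma))V$.

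Off $\mathcal E$, use the estimate zero, and let $V'$ be its conditional mean squared error per entry. The entries have fourth moment at most $3V^2$. Hence $\|\Xi_j\|_F^2/n_0$ has standard deviation at most $V\sqrt{2/n_0}$, and
$$(1-p_0)(V'-V)\le V\sqrt{2/n_0}.$$
By $\ln(1+x)\le x$, it follows that $(1-p_0)\log\frac{V'+1/12}{V}\le O(\gamma)$.

Applying (17) conditionally on $\mathcal E$ and on its complement,
$$H(\Xi_j\mid W,R)\le H(\Gamma)+H(\Xi_j\mid W,R,\Gamma)\le\frac{n_0}2\Big(\log(2\pi eV)-p_0\log e+O(\sqrt\gamma)\Big).$$
On the other hand, $H(\Xi_j\mid R)\ge\frac{n_0}2(\log(2\pi eV)-2\gamma)$. Therefore
$$I(\Xi_j;W\mid R)\ge(1-\delta-O(\sqrt\gamma))\,\frac{\log e}2\,kd.$$
Finally, $\kappa/(\epsilon h^2)=(1+O(\gamma))\frac{\log e}2$. Taking $\gamma$ small enough proves part 3). ∎

### A.4 Proof of Theorem 4.3

Choose $c$ and $C$ large enough that Theorem 3.2 maps formulas of length $\ell$ to gap formulas with $M$ clauses. We identify each formula with its image. For any tuple $\Phi$, run the source circuit on $P(\Phi,\Xi)$ and set $I(\Phi,j):=I(\Xi_j;W\mid R)$, where $R$ includes all coins. The $\Xi_j$ are independent of each other and of $R$, so
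$$\sum_jI(\Phi,j)\le I(\Xi;W\mid R)\le B\qquad\text{for every }\Phi.\tag{18}$$
If $\Phi$ points to $j$, then $I(\Phi,j)\ge I_0$ by Lemma 4.2. The hypothesis on $B$ gives
$$I_0-\frac B{h^2}\ge\frac{\eta\kappa kd}{2\epsilon h^2}\ge8L.$$

*Hybrid argument.* A *context* consists of an index $j$, one position in a tuple, and formulas for all the other positions. It defines a function $F(x)\in[0,B]$, namely $I(\Phi,j)$ when the formula $x$ fills the open position.

Take any distributions $\mathcal D_0$ and $\mathcal D_1$ on unsatisfiable and satisfiable formulas of length $\ell$, respectively. Draw $j$ uniformly, and fill all positions independently from $\mathcal D_0$. By (18), the expectation of $I(\Phi,j)$ is at most $B/h^2$.

Now replace the $2L$ formulas in the positions (3), one at a time, by independent draws from $\mathcal D_1$. The final tuple points to $j$, so the expectation ends at $I_0$ or more. Some step therefore raises it by at least 4. This step defines a random context, independent of $x\sim\mathcal D_0$ and $y\sim\mathcal D_1$, with $\mathbb E[F(y)-F(x)]\ge4$.

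*Minimax argument.* The last expectation depends only on the marginals of $(x,y)$. By the minimax theorem, there is one distribution on contexts with $\mathbb EF(y)-\mathbb EF(x)\ge4$ for every unsatisfiable $x$ and every satisfiable $y$.

By Hoeffding's inequality and a union bound over at most $2^\ell$ formulas, there is a list of $J=O(B^2\ell)$ contexts, with $J\ge2$, whose average is within 1 of $\mathbb EF$ on every formula. Thus the sum of their functions is larger by at least $2J\ge4$ on every satisfiable formula than on any unsatisfiable one. We hardwire this list.

*Reduction to entropy comparison.* Given a formula $x$, build a circuit $C_1$ that runs the experiment independently in all $J$ contexts and outputs each triple $(\Xi_j,W,R)$. Let $C_2$ do the same but output only the pairs $(W,R)$. By Lemma 4.2(1), both circuits can be constructed in time $\mathrm{poly}(Ct)$. Neither uses the server.

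The difference $H(C_1)-H(C_2)$ is the sum of the $J$ conditional entropies $H(\Xi_j\mid W,R)=H(\Xi_j)-F(x)$. So there is an integer $T\ge1$, independent of $x$ and of magnitude $\mathrm{poly}(Ct)$, such that this difference is at least $T+1$ for unsatisfiable $x$ and at most $T-1$ for satisfiable $x$. Append $T$ fresh uniform bits to the output of $C_2$ and apply Theorem 3.3. The result is a nondeterministic circuit of size $\mathrm{poly}(Ct)$ that accepts exactly the unsatisfiable formulas of length $\ell$. ∎

### A.5 Proof of Corollary 4.3.1

Take $n=\lceil(k/\epsilon)^{12}\rceil$ and $\Delta=d^2$, and let $d$ be a sufficiently large fixed power of $\lceil k/\epsilon\rceil$. For large $k/\epsilon$, the additive term in the communication cost is at most $\eta\kappa kd/\epsilon$. Theorem 4.3 then applies, with $\ell=(k/\epsilon)^{1-o(1)}$.

In case 1), padding formulas gives polynomial-size nondeterministic circuits for unsatisfiability at all lengths. This means $\mathsf{NP}\subseteq\mathsf{coNP/poly}$. In case 2), we obtain circuits of size $2^{\ell^{1-\beta+o(1)}}$ for infinitely many $\ell$, contrary to the assumption. ∎

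### A.6 Proof of Theorem 5.1(2)

Give source 1 the part of $P(\Phi,\Xi)$ that depends only on $\Xi$, and give source 2 the rest. The message $W_1$ of source 1 does not depend on $\Phi$. For fixed $\Phi$, all other messages are functions of $R$.

For each $j$, choose a tuple that points to $j$. Lemma 4.2 gives $I(\Xi_j;W_1\mid R)\ge I_0$. Summing over $j$ as in (18) yields
$$B\ge h^2I_0\ge(1-\delta-\eta)\,\kappa\,\frac{kd}{\epsilon}.\qquad∎$$
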